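# A Short Proof of Asymptotic Normality in Density Support Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S_n$ be the union of the balls of radius $r_n$ around $n$ independent points with density $f$ on $\mathbb R^d$, $d\ge2$. Suppose that $f$ is $\mathcal C^1$, that its support $S_f$ is compact with smooth boundary, and that $f$ is positive inside $S_f$ and vanishes quadratically at the boundary. We give a short proof of the central limit theorem of Biau, Cadre, Mason, and Pelletier (2009) for the volume of $S_n\triangle S_f$. It rests on one Laplace integral, the method of moments, and an inequality for geometric progressions. The radii need only satisfy $nr_n^d\to\infty$ and $nr_n^{d+1}\to0$, so a logarithmic factor disappears from the original hypotheses.

*Index Terms* — Support estimation, Central limit theorem, Vacancy, Cumulants, Poissonization.

*AMS Classification:* 62G05, 62G20, 60D05.

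## 1 Introduction

Consider an independent sample $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^d$, $d\geq 2$, whose support
$$S_f=\overline{\{x\in\mathbb R^d: f(x)>0\}}$$
is to be recovered. The estimator of Devroye and Wise (1980) is
$$S_n=\bigcup_{i=1}^n\mathcal B(X_i,r_n),$$
where $\mathcal B(x,r)$ is the closed ball with center $x$ and radius $r$. With $\lambda$ for Lebesgue measure, its error is the volume $\lambda(S_n\triangle S_f)$ of the symmetric difference.

For smooth densities that vanish quadratically at the boundary of a smooth compact support, Biau, Cadre, and Pelletier (2008) found the exact rate of the mean error. In the same setting, Biau, Cadre, Mason, and Pelletier (2009) showed that
$$\Big(\frac n{r_n^d}\Big)^{1/4}\Big(\lambda(S_n\triangle S_f)-\mathbb E\lambda(S_n\triangle S_f)\Big)\xrightarrow{\mathcal D}\mathcal N(0,\sigma_f^2),\tag{1.1}$$
with an explicit $\sigma_f^2>0$, provided that
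$$r_n\to0,\qquad nr_n^d/(\ln n)^{4/3}\to\infty,\qquad nr_n^{d+1}\to0.\tag{1.2}$$
They obtained the same limit for the vacancy $V_n=\lambda(S_f\setminus S_n)$, which Hall (1985) had studied when $nr_n^d$ has a finite positive limit.

Their proof, which draws on Mason and Polonik (2009), is the only proof of (1.1) that we know. It splits the space along a level set $\{f=\varepsilon_n\}$ and treats the two parts separately. The part near the boundary is Poissonized and cut into cubes, so that the theorem of Shergin (1990) on $m$-dependent fields applies. The return to a fixed sample size then takes a conditional limit theorem of Beirlant and Mason (1995) and, for the centering, a moment inequality of Giné, Mason, and Zaitsev (2003).

Our proof keeps the Poissonization, but needs neither the splitting, nor the cubes, nor any of these three results. It has three steps.

1. The Poissonized variance reduces to the single integral $\int_{S_f}e^{-sf(x)}\mathrm dx$, for large $s$.
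2. The Poissonized error has $k$th cumulant $\mathrm O(r_n^{d(k-1)})$. This crude bound is already enough for normality.
3. The error and its Poissonized version differ by $\mathrm O(n^{-1/2})$ in $L^1$. On the scale of (1.1), this bound is negligible as soon as $nr_n^d\to\infty$.

The bounds in the last two steps use nothing about $f$ except that its support is bounded. The logarithm in (1.2) is a cost of the splitting and disappears with it.

The techniques are classical. The use of normal coordinates in the first step comes from Biau, Cadre, and Pelletier (2008), and the covariance integral we start from is that of Biau, Cadre, Mason, and Pelletier (2009). The second step is a continuous form of the dependency graph argument of Janson (1988). Heinrich (2005) uses the same integral formula for cumulants in stationary Boolean models. Coupling a sample with its Poissonized version is standard (see Penrose, 2003), and monotone couplings were used in boundary estimation by Geffroy, Girard, and Jacob (2006) and Girard and Jacob (2012). Our contribution is to observe that, in the regime of (1.1), the simplest forms of these tools suffice when they are applied to the whole error at once.

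Stein's method is another approach to covered volumes. Chatterjee (2008) gives a general bound in terms of the variance, which must then be estimated separately. Goldstein and Penrose (2010), Lachièze-Rey and Peccati (2015), and del Barrio (2015) obtain rates of convergence for radii of order $n^{-1/d}$. None of these results is used here.

Section 2 contains the assumptions and the statements, and Section 3 the proof. The Laplace integral is evaluated in the Appendix.

## 2 Asymptotic normality of $\lambda(S_n\triangle S_f)$

### 2.1 Notation and assumptions

**Assumption Set 1**

(a) $S_f$ is a compact subset of $\mathbb R^d$, $d\ge2$, and $\partial S_f$ is a smooth submanifold of codimension 1.

(b) $f$ is continuously differentiable on $\mathbb R^d$.

(c) $f$ is positive on the interior of $S_f$.

Write $v_\sigma$ for the surface measure on $\partial S_f$, and $e_p$ for the inward unit normal at $p\in\partial S_f$. We use the tubular neighborhood theorem in the following form (see Gray, 1990). For small $\rho>0$, the map $(p,v)\mapsto p+ve_p$ is a diffeomorphism from $\partial S_f\times(-\rho,\rho)$ onto
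$$\mathcal V_\rho=\{x\in\mathbb R^d:\operatorname{dist}(x,\partial S_f)<\rho\}.$$
The point $p+ve_p$ is at distance $|v|$ from $\partial S_f$, and belongs to $S_f$ exactly when $v\ge0$. In these coordinates,
$$\mathrm dx=\Theta(p,v)\,\mathrm dv\,v_\sigma(\mathrm dp),\tag{2.1}$$
where $\Theta$ is continuous and bounded, with $\Theta(p,0)=1$. In particular, $\lambda(\mathcal V_\delta)=\mathrm O(\delta)$ as $\delta\to0$.

The next conditions make precise the quadratic decay of $f$.

**Assumption Set 2.** There are $\rho>0$ and $\alpha>0$ such that, for every $p\in\partial S_f$:

(a) the function $v\mapsto f(p+ve_p)$ is $\mathcal C^2$ on $[0,\rho]$;

(b) its second derivative, written $D^2_{e_p}f(p+ve_p)$, is at least $\alpha$ on $[0,\rho]$.

All these conditions are among those of Biau, Cadre, Mason, and Pelletier (2009). They also assume that $\{f>0\}$ is connected, that $f$ is $\mathcal C^2$ inside $S_f$ near the boundary, and that the second normal derivatives are uniformly bounded above. We shall not need these three hypotheses.

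### 2.2 Main result

Put $\omega_d=\lambda(\mathcal B(0,1))$ and $\beta(u)=\lambda(\mathcal B(0,1)\cap\mathcal B(2u,1))$. The variance in (1.1) is
$$\sigma_f^2=2^d\int_{\partial S_f}\int_0^\infty\int_{\mathcal B(0,1)}e^{-\omega_dD^2_{e_p}f(p)t^2}\Big[e^{\beta(u)D^2_{e_p}f(p)t^2/2}-1\Big]\mathrm du\,\mathrm dt\,v_\sigma(\mathrm dp).\tag{2.2}$$

**Remark 2.1** *The integrand is nonnegative and is a difference of two Gaussian functions of $t$. Integrating first in $t$ gives*
$$\sigma_f^2=2^dc_f\int_{\mathcal B(0,1)}\bigg[\frac1{\sqrt{2\omega_d-\beta(u)}}-\frac1{\sqrt{2\omega_d}}\bigg]\mathrm du,\qquad c_f=\int_{\partial S_f}\sqrt{\frac{\pi}{2D^2_{e_p}f(p)}}\;v_\sigma(\mathrm dp).\tag{2.3}$$
*Since $\alpha\le D^2_{e_p}f(p)<\infty$, and $0<\beta(u)\le\omega_d$ for $\|u\|<1$, we have $0<\sigma_f^2<\infty$.*

**Theorem 2.1** *Under Assumption Sets 1 and 2, if $nr_n^d\to\infty$ and $nr_n^{d+1}\to0$, then*
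$$\Big(\frac n{r_n^d}\Big)^{1/4}\Big(\lambda(S_n\triangle S_f)-\mathbb E\lambda(S_n\triangle S_f)\Big)\xrightarrow{\mathcal D}\mathcal N(0,\sigma_f^2).$$

**Remark 2.2** *Conditions (1.2) imply ours, so this statement contains Theorem 2.1 of Biau, Cadre, Mason, and Pelletier (2009). It also covers radii of order $(\ln n/n)^{1/d}$, which (1.2) excludes.*

The same argument gives the corresponding result for the vacancy.

**Theorem 2.2** *Under the hypotheses of Theorem 2.1,*
$$\Big(\frac n{r_n^d}\Big)^{1/4}(V_n-\mathbb EV_n)\xrightarrow{\mathcal D}\mathcal N(0,\sigma_f^2).$$

## 3 Proof of Theorems 2.1 and 2.2

Write $r=r_n$ and $\nu=nr^d$. The hypotheses say that $\nu\to\infty$ and $\nu r\to0$, and the normalizing factor is
$$a_n=(n/r^d)^{1/4}=\nu^{1/4}r^{-d/2}=\nu^{-1/4}\sqrt n.\tag{3.1}$$
Since $r\to0$, we may assume that $r\le1$. Let $K=\{x:\operatorname{dist}(x,S_f)\le1\}$.

Take $W=\mathbb R^d$ for Theorem 2.1 and $W=S_f$ for Theorem 2.2. Extend the sample to an infinite i.i.d. sequence with values in $S_f$, and call its common law $\mu$. For $m\ge0$, keeping the radius $r=r_n$, set
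$$U_m=\bigcup_{i=1}^m\mathcal B(X_i,r)\subset K,\qquad L_m=\lambda\big(W\cap(U_m\triangle S_f)\big).$$
Both theorems assert that $a_n(L_n-\mathbb EL_n)\xrightarrow{\mathcal D}\mathcal N(0,\sigma_f^2)$.

Let $N$ be a Poisson variable with mean $n$, independent of the sequence. Then $X_1,\dots,X_N$ is a Poisson process with intensity $n\mu$. It avoids a Borel set $A$ with probability $e^{-n\mu(A)}$, and its restrictions to disjoint sets are independent. Define
$$\Pi_n=L_N=\int_{\mathbb R^d}\Delta_n(x)\,\mathrm dx,\qquad\Delta_n(x)=\mathbf 1\{x\in W\cap(U_N\triangle S_f)\},$$
and let $I_n(x)$ be the indicator that $\mathcal B(x,r)$ contains no Poisson point. For either choice of $W$:

(P1) $\Delta_n(x)$ depends only on the Poisson points in $\mathcal B(x,r)$;

(P2) $\Delta_n(x)=I_n(x)$ if $x\in S_f$, and $\Delta_n(x)=0$ if $\operatorname{dist}(x,S_f)>r$.

We compute the variance of $\Pi_n$ in Subsection 3.1, prove its asymptotic normality in Subsection 3.2, and compare it with $L_n$ in Subsection 3.3.

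### 3.1 Asymptotic behavior of $\operatorname{Var}(\Pi_n)$

We show that
$$a_n^2\operatorname{Var}(\Pi_n)\to\sigma_f^2.\tag{3.2}$$
Assumption Set 2 enters only through the following lemma, which is proved in the Appendix.

**Lemma 3.1** *As $s\to\infty$, $\ \sqrt s\int_{S_f}e^{-sf(x)}\mathrm dx\to c_f$.*

By (P1), $\Delta_n(x)$ and $\Delta_n(y)$ are independent when $\|x-y\|>2r$. Substituting $y=x+2ru$ and using (3.1), we get
$$a_n^2\operatorname{Var}(\Pi_n)=2^d\sqrt\nu\int_{\mathcal B(0,1)}\int_{\mathbb R^d}\operatorname{Cov}\big(\Delta_n(x),\Delta_n(x+2ru)\big)\,\mathrm dx\,\mathrm du.$$
If $x\notin\mathcal V_{3r}$, the ball $\mathcal B(x,2r)$ is either contained in $S_f$ or disjoint from it. By (P2), we may replace $\Delta_n$ by $I_n$ in the first case, and the covariance is zero in the second. Covariances of indicators are bounded by 1 in absolute value, and $\lambda(\mathcal V_{3r})=\mathrm O(r)$. Hence
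$$a_n^2\operatorname{Var}(\Pi_n)=2^d\int_{\mathcal B(0,1)}\bigg[\sqrt\nu\int_{S_f}\operatorname{Cov}\big(I_n(x),I_n(x+2ru)\big)\,\mathrm dx\bigg]\mathrm du+\mathrm O(r\sqrt\nu),\tag{3.3}$$
and the remainder tends to zero.

Being $\mathcal C^1$ with compact support, $f$ is Lipschitz. So, uniformly in $x\in\mathbb R^d$ and in Borel sets $A\subset\mathcal B(0,3)$,
$$n\mu(x+rA)=\nu\int_Af(x+rz)\,\mathrm dz=\lambda(A)\,\nu f(x)+\mathrm O(\nu r).$$
Apply this to $\mathcal B(0,1)$, to $\mathcal B(2u,1)$, and to their union, whose volume is $2\omega_d-\beta(u)$. Since $\nu r\to0$, we have, uniformly in $x$ and in $u\in\mathcal B(0,1)$,
$$\begin{aligned}
\mathbb E\big[I_n(x)I_n(x+2ru)\big]&=(1+\mathrm o(1))\,e^{-(2\omega_d-\beta(u))\nu f(x)},\\
\mathbb EI_n(x)\;\mathbb EI_n(x+2ru)&=(1+\mathrm o(1))\,e^{-2\omega_d\nu f(x)}.
\end{aligned}$$
Integrate each line over $S_f$, and use Lemma 3.1 with $s=(2\omega_d-\beta(u))\nu$ and $s=2\omega_d\nu$ respectively. Both values are at least $\omega_d\nu$, which tends to infinity. Thus the bracket in (3.3) converges, uniformly in $u$, to
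$$c_f\bigg[\frac1{\sqrt{2\omega_d-\beta(u)}}-\frac1{\sqrt{2\omega_d}}\bigg].$$
In view of (2.3), this proves (3.2).

### 3.2 Central limit theorem for $\Pi_n$

The joint cumulant of bounded random variables $Y_1,\dots,Y_k$ is the coefficient of $t_1\cdots t_k$ in the Taylor expansion of $\ln\mathbb E\exp(\sum_jt_jY_j)$ at the origin. Explicitly,
$$\kappa(Y_1,\dots,Y_k)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{J\in\mathcal P}\mathbb E\prod_{j\in J}Y_j,\tag{3.4}$$
where $\mathcal P$ runs over the partitions of $\{1,\dots,k\}$. It vanishes if the variables split into two nonempty independent groups, because the logarithm is then a sum of two terms, neither of which involves all the $t_j$.

The $k$th cumulant of $Y$ is $\kappa_k(Y)=\kappa(Y,\dots,Y)$. Moments are polynomials in cumulants, so the method of moments takes the following form (see Janson, Łuczak, and Ruciński, 2000, Section 6.1).

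**Fact 3.1** *Let each $Z_n$ be a bounded, centered random variable. If $\operatorname{Var}(Z_n)\to\sigma^2$ and $\kappa_k(Z_n)\to0$ for every $k\ge3$, then $Z_n\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2)$.*

Fix $k\ge3$. Fubini's theorem, applied to each term of (3.4), gives
$$\kappa_k(\Pi_n)=\int_{K^k}\kappa\big(\Delta_n(x_1),\dots,\Delta_n(x_k)\big)\,\mathrm dx_1\cdots\mathrm dx_k,$$
and the integrand is bounded by a constant depending only on $k$.

Join the indices $i$ and $j$ when $\mathcal B(x_i,r)$ meets $\mathcal B(x_j,r)$. If the resulting graph is disconnected, then by (P1) the variables $\Delta_n(x_j)$ split into two independent groups, and the integrand vanishes. If it is connected, then $x_2,\dots,x_k$ all lie in $\mathcal B(x_1,2kr)$. Therefore
$$|\kappa_k(\Pi_n)|\le Cr^{d(k-1)},$$
where $C$ depends only on $k$, $d$ and $\lambda(K)$. For $Z_n=a_n(\Pi_n-\mathbb E\Pi_n)$, it follows from (3.1) that
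$$|\kappa_k(Z_n)|=a_n^k|\kappa_k(\Pi_n)|\le C\,\nu^{k/4}r^{d(k-2)/2}\le C\,(\nu r)^{k/4}\to0,\tag{3.5}$$
because $d(k-2)/2\ge k-2\ge k/4$. By (3.2) and Fact 3.1,
$$Z_n\xrightarrow{\mathcal D}\mathcal N(0,\sigma_f^2).\tag{3.6}$$

### 3.3 Completion of the proof

**Lemma 3.2** $\ \mathbb E|\Pi_n-L_n|\le\lambda(K)/\sqrt n$.

**Proof** Let $q\in[0,1]$, with the convention $0^0=1$, and let $0\le j<l$ be integers. The $l$ numbers $q^i-q^{i+1}$, $0\le i<l$, are nonincreasing and have sum at most 1. The last $l-j$ of them therefore have sum $q^j-q^l\le(l-j)/l$. In particular,
$$|q^m-q^n|\le\frac{|m-n|}n\qquad\text{for all integers }m\ge0.$$
The sets $U_m$ increase with $m$, and $\mathbb P(x\notin U_m)=q(x)^m$ with $q(x)=1-\mu(\mathcal B(x,r))$. Consequently,
$$\mathbb E|L_m-L_n|\le\mathbb E\lambda(U_m\triangle U_n)=\int_K|q(x)^m-q(x)^n|\,\mathrm dx\le\lambda(K)\frac{|m-n|}n.$$
Now condition on $N$, and use $\mathbb E|N-n|\le\sqrt{\operatorname{Var}(N)}=\sqrt n$. $\square$

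By Lemma 3.2 and (3.1),
$$\mathbb E\big|a_n(L_n-\mathbb EL_n)-Z_n\big|\le2a_n\,\mathbb E|\Pi_n-L_n|\le2\lambda(K)\,\nu^{-1/4}\to0.$$
Together with (3.6) and Slutsky's lemma, this proves Theorems 2.1 and 2.2. $\square$

## 4 Appendix: Proof of Lemma 3.1

Take $\rho$ small enough for both (2.1) and Assumption Set 2. The set $S_f\setminus\mathcal V_\rho$ is compact and lies in the interior of $S_f$, so $f$ is bounded away from zero on it. Its contribution to the integral is therefore exponentially small in $s$. On the remaining part, (2.1) and the substitution $v=t/\sqrt s$ give
$$\sqrt s\int_{S_f\cap\mathcal V_\rho}e^{-sf(x)}\mathrm dx=\int_{\partial S_f}\int_0^{\rho\sqrt s}e^{-sf(p+te_p/\sqrt s)}\,\Theta\big(p,t/\sqrt s\big)\,\mathrm dt\,v_\sigma(\mathrm dp).$$

At a point $p\in\partial S_f$, the nonnegative $\mathcal C^1$ function $f$ vanishes, and hence so does its gradient. By Taylor's formula,
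$$sf\big(p+te_p/\sqrt s\big)=\frac{t^2}2D^2_{e_p}f(p+\xi e_p)\qquad\text{for some }\xi\in[0,t/\sqrt s].$$
By Assumption Set 2, this quantity is at least $\alpha t^2/2$, and it tends to $D^2_{e_p}f(p)t^2/2$ as $s\to\infty$. Moreover, $\Theta$ is bounded and $\Theta(p,t/\sqrt s)\to1$. By dominated convergence, the double integral tends to
$$\int_{\partial S_f}\int_0^\infty e^{-D^2_{e_p}f(p)t^2/2}\,\mathrm dt\,v_\sigma(\mathrm dp)=c_f.\qquad\square$$
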